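\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\CV}{\widehat{\mathrm{CV}}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Level-Dependent Weighting for Cross-Validation\\ Under Drift with Unbounded Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted cross-validation gives every loss in a fold the same weight, whatever its size. Under drift in total variation, large losses go out of date faster than small ones. We let the weights depend on the level of the loss, and extend the excess deployment risk bound of \citet{baranovski} from bounded losses to any integrable tail. With the best weights, the validation part of the bound is minimax up to an absolute constant, for every tail, latent path, sequence of batch sizes, and number of configurations. Under $\alpha$-H\"older drift and tails of order $u^{-p}$, the bounded-loss rate survives exactly when $p>2+1/\alpha$, with the scale of the loss differences in place of the range of the loss. For every $p>2$, all fixed fold weights are slower by a polynomial factor. A data-driven version attains the optimal rates up to logarithms without knowing the drift or the tail. It covers infinite classes and squares the rate under a curvature condition.
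\end{abstract}

\section{Introduction}\label{sec:intro}

Choosing a model from a long record means deciding how far to trust old data. Old observations reduce noise, but they come from distributions that no longer hold. The harm this does depends on the size of the loss. A small change in the probability of a very large loss, such as a default or a long delay, moves the risk as much as a large change in the probability of an ordinary one.

\citet[Theorem~2]{baranovski} bounds the excess deployment risk of sliding-window cross-validation with any fixed fold weights, when the distributions follow a H\"older path in total variation. The loss must lie in $[0,M]$, and $M$ multiplies every drift and noise term. The bound does not cover squared error with an unbounded response, and it is loose whenever losses near $M$ are rare. Truncating the loss gives a finite bound, but at a slower rate.

We ask what the right bound is once the range is replaced by a tail. The answer needs a wider family of weights, in which small losses are averaged over a long stretch of the record and large losses over a short one.
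\begin{enumerate}
\item For any weights that depend on the level of the loss, we bound the excess deployment risk under any integrable tail (Theorem~\ref{thm:upper}). Fold weights are a special case, and for bounded losses the earlier bound is recovered up to a factor of six.
\item With the best such weights, the validation part of the bound is within a factor of 22 of the minimax risk over all selection rules (Theorem~\ref{thm:lower}). This holds in finite samples, for every tail and every latent path.
\item The weights can be chosen from the data, with no knowledge of the drift or the tail (Theorem~\ref{thm:adaptive}). The resulting bound has no estimation term at the size of a training block.
\item For tails of order $u^{-p}$, the minimax rate changes form at $p=2+1/\alpha$ (Corollary~\ref{cor:rates}). For $p>2$, no fixed fold weights attain it, with or without truncation (Theorem~\ref{thm:fold}).
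\end{enumerate}
For example, take Lipschitz drift of size $L$ per period and $p=4$. Every fold weighting has worst-case excess risk of order at least $L^{3/10}$, while level-dependent weights attain $L^{1/3}$, the optimal order even for bounded losses.

Section~\ref{sec:setup} gives the model, Section~\ref{sec:cv} the weights, and Section~\ref{sec:results} the general bounds. Section~\ref{sec:apps} applies them to polynomial tails and least squares, and Section~\ref{sec:future} lists what remains open. The appendix collects the notation and the proofs.

\subsection{Related Work}

\paragraph{Model selection under drift.}
The order $L^{1/3}$ for bounded losses goes back to \citet{barve}. \citet{mazzetto} choose a window without knowing the drift. \citet{han} do so with a noise term that depends on the variance, and note that truncation extends their result to sub-exponential losses at a logarithmic cost. \citet{capponi} give fast rates for bounded regression, with a drift term linear in total variation. \citet{brocka,brockb} give fast rates for weighted risk minimization and measure drift by the movement of the best predictor. These methods use one window or weight vector for losses of all sizes. Several of their drift measures can be much smaller than total variation, so their bounds and ours are not ordered instance by instance. In our model, however, a distance $\Delta$ can move a risk by order $\Delta^{1-1/p}$. Balancing that change against a standard error gives only the slower rate of Theorem~\ref{thm:fold}.

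\paragraph{Heavy tails and robustness.}
\citet{bubeck} truncate i.i.d.\ observations at levels that vary with their index. \citet{cortes}, following Vapnik, treat unbounded losses through relative deviations of their level sets, as we do in Theorem~\ref{thm:adaptive}. We select by a min-max of robust pairwise comparisons, as \citet{audibert} do. The clipped densities in our lower bound are modeled on the least favorable pairs of \citet{huber}. \citet{chaudhuri} study bounded and Gaussian means when each observation has its own contamination rate.

\paragraph{Optimal recovery.}
For a linear functional over a convex model, convex duality pairs an additive estimator with a two-point lower bound \citep{donoho, juditsky}. Lemma~\ref{lem:dual} follows this principle and identifies the estimator. The gap between fold weights and the minimax rate resembles the gap between linear and nonlinear smoothers in \citet{dj}. Our data-driven windows are a variant of the confidence-interval method of \citet{gn}.

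\section{Setup}\label{sec:setup}

We use the model and the assumption numbers of \citet{baranovski}. The record covers periods $1,\ldots,T$, and deployment is at $T+s$ with $s>0$. An observation is $Z=(X,Y)$, and $\ell(f)$ denotes the function $(x,y)\mapsto\ell(f(x),y)$. We write $d_{\mathrm{TV}}(P,Q)=\sup_S|P(S)-Q(S)|$, $a\wedge b=\min\{a,b\}$, and $a\vee b=\max\{a,b\}$. Suprema and selections are taken to be measurable.

\subsection{Distributional Drift}

\begin{description}
\item[Assumption 1 (Latent Drift Path).] The distribution at time $t$ is $P_t=P_{\theta(t)}$, where $\theta$ is a continuous path in a metric space $(\Theta,d_\Theta)$.
\item[Assumption 2 (Independent Sampling).] Period $t$ supplies $B_t\geq1$ draws from $P_t$, and all draws are independent.
\item[Assumption 3 (H\"older Drift).] For some $L>0$ and $\alpha\in(0,1]$, all latent states satisfy $d_{\mathrm{TV}}(P_\vartheta,P_{\vartheta'})\leq L\,d_\Theta(\vartheta,\vartheta')^\alpha$.
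\end{description}

Call the observations $Z_1,\ldots,Z_n$, and let $t_i$ be the period of $Z_i$. Its drift is
\[
\Delta_i=L\,d_\Theta\bigl(\theta(t_i),\theta(T+s)\bigr)^\alpha\wedge1.
\]
The \emph{mixture} of a set of observations is the average of their distributions, and its \emph{mean drift} is the average of their $\Delta_i$. The mean drift bounds the total variation distance from the mixture to $P_{T+s}$.

\subsection{Hypothesis Classes and Tails}

Each configuration $\lambda\in\Lambda$ has a class $\cF_\lambda$ of predictors. Put $\cF=\bigcup_\lambda\cF_\lambda$ and $\xi_{f,g}=\ell(f)-\ell(g)$. Assumption~4 of \citet{baranovski} is that all losses lie in $[0,M]$. We replace it as follows.

\begin{description}
\item[Assumption 4$'$ (Tail Envelope).] There is a nonincreasing, right-continuous, integrable function $G:[0,\infty)\to[0,1]$ such that, for all $f,g\in\cF$ and $t\in\{1,\ldots,T,T+s\}$, the loss $\ell(f)$ is $P_t$-integrable and
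\[
P_t\bigl(|\xi_{f,g}|>u\bigr)\leq G(u)\qquad\text{for all }u\geq0.
\]
\item[Assumption 5 (Finite Configurations).] There are $J$ configurations, with $2\leq J<\infty$.
\end{description}

A bounded loss has $G=\one_{[0,M)}$. A moment bound $\E_{P_t}|\xi_{f,g}|^p\leq\sigma^p$ with $p>1$ gives $G(u)=(\sigma/u)^p\wedge1$. Only differences enter, so a component of the loss shared by all predictors costs nothing. Throughout, $A\geq0$ is a random variable with $P(A>u)=G(u)$, and
\[
\omega(r)=\int_0^\infty\bigl(G(u)\wedge r\bigr)\,du,\qquad 0\leq r\leq1.
\]
For a bounded loss, $\omega(r)=Mr$.

\subsection{Deployment Risk and the Oracle}

Let $Q_h$ and $q$ be the mixture and the mean drift of the observations in the last $h$ periods.

\begin{description}
\item[Assumption 6 (Population Minimizer).] Each $\cF_\lambda$ contains a minimizer $f^\star_\lambda$ of $\E_{Q_h}[\ell(f)]$.
\end{description}

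Write $R(f)=\E_{P_{T+s}}[\ell(f)]$. The deployment risk of a configuration is $\cR(\lambda)=R(f^\star_\lambda)$, and the oracle $\lambda^\star$ minimizes $\cR$.

\section{Cross-Validation with Level-Dependent Weights}\label{sec:cv}

There are $K$ folds, with weights $w_k\geq0$ that sum to one. Fold $k$ has a training set of $N_{\mathrm{train},k}$ observations, with mixture $Q^{(k)}$ and mean drift $r_k$. Any algorithm may be used to compute the fits $\hat f_{\lambda,k}\in\cF_\lambda$ from that set.

The mean of a loss difference is an integral over levels,
\begin{equation}\label{eq:layer}
\E_P[\xi]=\int_0^\infty\bigl(P(\xi>u)-P(\xi<-u)\bigr)\,du,
\end{equation}
and we estimate each level with its own weights. Choose a cap $U\in[0,\infty)$. For each fold $k$ and level $u<U$, choose a probability vector $(v_{k,i}(u))_{i\leq n}$, measurable in $u$. The folds, the cap, and all weights are fixed in advance. We require a numbering of the observations in which every fold puts weight only on observations that come after its training set. The numbering need not be chronological, so a single fold may validate on any data it was not trained on.

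For two configurations, let $\xi_k=\ell(\hat f_{\lambda,k})-\ell(\hat f_{\lambda',k})$ and
\[
\CV(\lambda,\lambda')=\sum_{k=1}^Kw_k\int_0^U\sum_{i=1}^nv_{k,i}(u)\Bigl(\one\{\xi_k(Z_i)>u\}-\one\{\xi_k(Z_i)<-u\}\Bigr)\,du.
\]
We select the configuration whose worst comparison is best,
\[
\hat\lambda\in\arg\min_{\lambda}\,\max_{\lambda'}\,\CV(\lambda,\lambda').
\]

Weighted sliding-window cross-validation is a special case. There, fold $k$ trains on $h$ consecutive periods, and $v_{k,i}(u)$ is uniform on the next $m$ periods at every level. If the cap is never exceeded, $\CV(\lambda,\lambda')$ is the difference of the two weighted scores, and $\hat\lambda$ minimizes the weighted score.

We record the earlier bound for comparison. It uses empirical risk minimizers and Assumption~7 of \citet{baranovski}. That assumption says that for any $N$ observations with mixture $Q$, a population minimizer exists and $\E\sup_{f\in\cF_\lambda}(\E_Q[\ell(f)]-\hat\E[\ell(f)])\leq C_\lambda/\sqrt N$. For losses in $[0,M]$, Theorem~2 of that paper bounds $\cR(\hat\lambda)-\cR(\lambda^\star)$, with probability at least $1-\delta$, by
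\begin{equation}\label{eq:old}
\begin{aligned}
&\sum_kw_k\min(M,\,Mq+Mu_k)\\
&\quad+\sum_kw_k\min\Biggl(M,\,Mb_k+Mr_k+\frac{\max_\lambda C_\lambda+M\sqrt{2\log(6K/\delta)}}{\sqrt{N_{\mathrm{train},k}}}\Biggr)\\
&\quad+M\|w\|_2\sqrt{\frac{m}{2N_{\mathrm{val},\min}}}\Bigl(\sqrt{\log(3J/\delta)}+\sqrt{\log(3/\delta)}\Bigr).
\end{aligned}
\end{equation}
Here $N_{\mathrm{val},\min}$ is the size of the smallest validation block. The terms $u_k$ and $b_k$ are the average distances, in the metric $Ld_\Theta^\alpha\wedge1$, from validation block $k$ to the last $h$ periods and to training block $k$.

\section{Main Results}\label{sec:results}

Theorem~\ref{thm:upper} treats any fixed weights, Theorem~\ref{thm:lower} shows that the best of them cannot be improved by more than a constant, and Theorem~\ref{thm:adaptive} learns the weights from the data. The first lemma gives the cost of moving a comparison between two distributions.

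\begin{lemma}[Drift under a tail envelope]\label{lem:drift}
Let Assumptions 1--3, 4$'$, and 6 hold. If a set of observations has mixture $Q$ and mean drift $r$, then for all $f,g\in\cF$,
\[
\bigl|R(f)-R(g)-\E_Q[\xi_{f,g}]\bigr|\leq2\omega(r).
\]
In particular, $\cR(\lambda)\leq R(f)+2\omega(q)$ for every $f\in\cF_\lambda$.
\end{lemma}

\begin{proof}
The probabilities of $\{\xi_{f,g}>u\}$ under $P_{T+s}$ and $Q$ lie in $[0,G(u)]$ and differ by at most $r$. The same holds for $\{\xi_{f,g}<-u\}$. Integrating as in \eqref{eq:layer} gives the first claim. For the second, apply it to $f^\star_\lambda$ and $f$, whose loss difference has nonpositive mean under $Q_h$.
\end{proof}

\subsection{One Comparison}

Let $v_i(u)=\sum_kw_kv_{k,i}(u)$ be the total weight of observation $i$ at level $u$, and set
\[
\psi_i(y)=\int_0^{y\wedge U}v_i(u)\,du,\qquad x=\log(J^2/\delta).
\]
The validation error is
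\begin{equation}\label{eq:E}
\cE(U,v)=\underbrace{\int_U^\infty G(u)\,du}_{\text{cap}}
+\underbrace{2\sum_{i}\Delta_i\,\psi_i(U)}_{\text{drift}}
+\underbrace{\sqrt{2x\sum_i\E[\psi_i(A)^2]}+\frac{2x}{3}\max_i\psi_i(U)}_{\text{noise}}.
\end{equation}
The score estimates differences of $\bar R(\lambda)=\sum_kw_kR(\hat f_{\lambda,k})$, the average deployment risk of the fits.

\begin{lemma}[One comparison]\label{lem:one}
Let Assumptions 1--3, 4$'$, and 5 hold, and fix $\lambda,\lambda'$. With probability at least $1-e^{-x}$,
\[
\CV(\lambda,\lambda')\geq\bar R(\lambda)-\bar R(\lambda')-\cE(U,v).
\]
This also holds with the noise in \eqref{eq:E} replaced by $\sqrt{2x\sum_i\psi_i(U)^2}$.
\end{lemma}

The proof is in Appendix~\ref{app:one}. It handles overlapping folds by the martingale argument of \citet{baranovski}.

\subsection{Arbitrary Weights}

Let $\varepsilon_k=\E_{Q^{(k)}}[\ell(\hat f_{\lambda^\star,k})]-\inf_{f\in\cF_{\lambda^\star}}\E_{Q^{(k)}}[\ell(f)]$ be the estimation error of the oracle's fit in fold $k$. For empirical risk minimizers under Assumption~7, comparing the empirical risk of the fit with that of the population minimizer gives $\E[\varepsilon_k]\leq C_{\lambda^\star}/\sqrt{N_{\mathrm{train},k}}$.

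\begin{theorem}[Upper Bound Without a Bounded Loss]\label{thm:upper}
Let Assumptions 1--3, 4$'$, 5, and 6 hold, and let $\hat\lambda$ be selected as in Section~\ref{sec:cv}. For any $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:fits}
\bar R(\hat\lambda)-\min_\lambda\bar R(\lambda)\leq2\,\cE(U,v)
\end{equation}
and
\begin{equation}\label{eq:main}
\boxed{\;\cR(\hat\lambda)-\cR(\lambda^\star)\;\leq\;2\omega(q)+\sum_{k=1}^Kw_k\bigl(2\omega(r_k)+\varepsilon_k\bigr)+2\,\cE(U,v).\;}
\end{equation}
Either form of the noise in Lemma~\ref{lem:one} may be used.
\end{theorem}

\begin{proof}[Proof sketch]
By Lemma~\ref{lem:one}, all comparisons are accurate to $\cE$, and the min-max rule loses at most twice that. Lemma~\ref{lem:drift} then passes from the fits to the population minimizers. Appendix~\ref{app:upper} has the details.
\end{proof}

\begin{remark}[The bounded case]\label{rem:bounded}
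Under the assumptions of \eqref{eq:old}, with the same folds and weights and $U=M$, Theorem~\ref{thm:upper} gives a bound at confidence $1-\delta$ that is at most six times \eqref{eq:old}. See Appendix~\ref{app:upper}.
\end{remark}

The gain comes from a difference between the drift and the noise in \eqref{eq:E}. The drift of a window costs the same at every level. Its noise falls with the level, because high levels are rarely reached. So high levels can afford short windows, which cut their drift.

\subsection{Optimal Weights}

Let $\cE^\star$ be the infimum of $\cE(U,v)$ over all caps and all level-dependent probability vectors on the $n$ observations. It has a dual description. Let $\Phi$ be the set of random variables $\phi=\phi(A)$ with values in $[0,1]$. For $\Delta\geq0$, let $c(\Delta)$ be the smallest $c\geq0$ with $\E(\phi-c)_+\leq2\Delta$. Set
\[
\phi_i=\phi\wedge c(\Delta_i),\qquad I(\phi)=\sum_{i=1}^n\E[\phi_i^2],\qquad
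\mathcal D=\sup\bigl\{\E[A\phi]:\ \phi\in\Phi,\ I(\phi)\leq2x\bigr\}.
\]
One can read $\phi$ as the advantage of the best configuration at each level at deployment. Then $\phi_i$ is the part that drift cannot hide from observation $i$, and $I(\phi)$ is the evidence left in the record.

\begin{lemma}[Duality]\label{lem:dual}
The supremum $\mathcal D$ is attained, and $I(z\phi)\leq z^2I(\phi)$ for $z\in[0,1]$. Moreover,
\[
\mathcal D\leq\cE^\star\leq\tfrac43\mathcal D.
\]
The upper bound is achieved by weights that, at level $u$, are uniform on the $N(u)$ observations of smallest drift, for a nonincreasing function $N$.
\end{lemma}

The proof is in Appendix~\ref{app:dual}. The dual solution also supplies a hard problem.

\begin{theorem}[Matching Lower Bound]\label{thm:lower}
Fix any envelope $G$, latent path $\theta$, constants $L$ and $\alpha$, batch sizes, $T$, $s$, $h$, $J\geq2$, and $\delta\in(0,1/16]$. There are $J$ classes, each holding one predictor, with the following property. For every selection rule, randomized or not, some family $\{P_\vartheta\}$ satisfies Assumptions 1--3 and 4$'$ and gives
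\[
\boxed{\;P\Bigl(\cR(\hat\lambda)-\cR(\lambda^\star)\geq\tfrac1{11}\,\cE^\star\Bigr)>\delta.\;}
\]
\end{theorem}

\begin{proof}[Proof sketch]
Each configuration pays $A$ or $0$ according to a coin, and one coin is biased in proportion to $\phi(A)$. Away from deployment the bias is clipped from above, as fast as Assumption~3 allows. The remaining evidence is too small to identify the biased coin. See Appendix~\ref{app:lower}.
\end{proof}

When each class holds one predictor, no training is needed and $\bar R=\cR$. By \eqref{eq:fits}, the smallest excess risk that can be guaranteed at confidence $1-\delta$ then lies between $\cE^\star/11$ and $2\cE^\star$.

\subsection{Data-Driven Weights}

The best windows depend on the drift and on $G$. Also, \eqref{eq:main} pays for fitting on a single training set. We remove both limitations by choosing the window at each level from the data, and by using the same score to fit and to select.

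Number the observations from newest to oldest. Let $\mathcal S$ be the family of sets $\{\xi_{f,g}>u\}$ with $f,g\in\cF$ and $u\geq0$. Let $\Pi$ bound the number of subsets that $\mathcal S$ cuts from any $2n$ points. This count takes the place of Assumptions 5 and~7. For a finite class we can take $\Pi=|\cF|^2(2n+1)$. Put
\[
\kappa=\sqrt2+\sqrt{2\log(4n\Pi/\delta)}.
\]
For $S\in\mathcal S$, let $C_N(S)$ count the observations among $Z_1,\ldots,Z_N$ that lie in $S$, and form the intervals
\[
\mathcal I_N(S)=\Bigl\{y\in[0,1]:\ \bigl|\sqrt{Ny}-\sqrt{C_N(S)}\bigr|\leq\kappa\Bigr\}.
\]
Start from $y=0$ and project onto $\mathcal I_n(S),\mathcal I_{n-1}(S),\ldots,\mathcal I_1(S)$, in that order. Call the result $\hat P(S)$. Define
\[
\hat\mu(f,g)=\int_0^\infty\bigl(\hat P(\xi_{f,g}>u)-\hat P(\xi_{g,f}>u)\bigr)\,du,
\qquad
\hat f\in\arg\min_{f\in\cF}\,\sup_{g\in\cF}\,\hat\mu(f,g).
\]
The integrand is a step function that vanishes beyond the largest observed difference. We assume the minimum is attained, and select any $\hat\lambda$ whose class contains $\hat f$.

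To state the bound, write $\ex(f)=R(f)-\inf_{g\in\cF}R(g)$ and
\[
e(\pi)=\pi\wedge\min_{1\leq N\leq n}\Bigl\{\max_{i\leq N}\Delta_i+4\kappa\sqrt{\frac{\pi}{N}}+\frac{4\kappa^2}{N}\Bigr\}.
\]

\begin{theorem}[Unknown Drift and Unknown Tail]\label{thm:adaptive}
Let Assumptions 1--3, 4$'$, and 6 hold. Then $\cR(\hat\lambda)-\cR(\lambda^\star)\leq2\omega(q)+\ex(\hat f)$, and with probability at least $1-\delta$,
\begin{equation}\label{eq:adaptive}
\boxed{\;\ex(\hat f)\;\leq\;4\int_0^\infty e\bigl(G(u)\bigr)\,du.\;}
\end{equation}
Suppose also that $f^\circ$ minimizes $R$ over $\cF$, and that an envelope $G_0$ satisfies
\begin{equation}\label{eq:curv}
P_t\Bigl(|\xi_{f,f^\circ}|>u\sqrt{\ex(f)}\Bigr)\leq G_0(u)
\end{equation}
for all $f$, $t$, and $u$ as in Assumption~4$'$. Then, on the same event,
\begin{equation}\label{eq:fast}
\ex(\hat f)\leq6\Bigl(\int_0^\infty e\bigl(G_0(u)\bigr)\,du\Bigr)^2.
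\end{equation}
\end{theorem}

\begin{proof}[Proof sketch]
Each interval contains the mean probability of $S$ over its window. A projection can only move the estimate toward that mean, so shorter windows do not undo the accuracy of the best one. Starting from zero keeps the estimate below $G(u)$, which makes the errors integrable over levels. See Appendix~\ref{app:adaptive}.
\end{proof}

In \eqref{eq:adaptive} the minimum over windows is inside the integral, so each level gets its own best window.

\section{Applications}\label{sec:apps}

In this section $\theta(t)=t$, $s=1$, and $B_t=B$. Put
\[
\beta=\frac{L^{1/\alpha}x}{B},\qquad\gamma=\frac{\alpha}{2\alpha+1}.
\]

\subsection{Polynomial Tails}

\begin{corollary}[Minimax rates]\label{cor:rates}
Let $G(u)=(\sigma/u)^p\wedge1$ with $p>1$. Suppose that $T\geq L^{-1/\alpha}$, $LB\leq x$, and $\beta\leq1/3$. Then, up to factors that depend only on $\alpha$ and $p$,
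\[
\cE^\star\asymp\sigma\times
\begin{cases}
\beta^{\gamma}, & p>2+1/\alpha,\\[2pt]
\beta^{\gamma}\,\log^{1-\gamma}(1/\beta), & p=2+1/\alpha,\\[2pt]
\beta^{\frac{\alpha}{\alpha+1}\left(1-\frac1p\right)}, & p<2+1/\alpha.
\end{cases}
\]
With $\kappa^2$ in place of $x$ throughout, the same expressions bound $\int_0^\infty e(G(u))\,du$ from above, except that the logarithm has power one in the middle case.
\end{corollary}

The proof is in Appendix~\ref{app:rates}. For a bounded loss, balancing drift against noise in \eqref{eq:old} gives order $M\beta^\gamma$. Above $p=2+1/\alpha$ we obtain $\sigma\beta^\gamma$, however large $M/\sigma$ is. A sharper analysis of fold weights cannot give this.

\begin{theorem}[Fold Weights Are Polynomially Suboptimal]\label{thm:fold}
Let $G(u)=(\sigma/u)^p\wedge1$ with $p>1$, let $\alpha'=\alpha(1-1/p)$, and suppose $L^{1/\alpha}\leq B$. Take any fixed weights that do not depend on the level, and any cap $U\in(0,\infty]$. There is a problem with two one-predictor classes and bounded losses, satisfying Assumptions 1--3 and 4$'$, on which, with probability greater than $1/16$,
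\[
\cR(\hat\lambda)-\cR(\lambda^\star)\geq\frac{\sigma}{64}\Bigl(\frac{L^{1/\alpha}}{B}\Bigr)^{\frac{\alpha'}{2\alpha'+1}}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:fold}. The case $U=\infty$ is weighted sliding-window cross-validation, with any $h$, $m$, and $w$. The exponent $\alpha'/(2\alpha'+1)$ is smaller than $\gamma$ for every finite $p$, and smaller than $\alpha'/(\alpha+1)$ exactly when $p>2$. So for every $p>2$, fold weights lose a power of $L$ against Corollary~\ref{cor:rates}.

\subsection{Least Squares}

Let each $\cF_\lambda$ consist of linear predictors in at most $d$ features, with squared loss. For a pair of configurations, membership in a set of $\mathcal S$ is the sign of a quadratic polynomial in at most $2d+1$ parameters. By \citet{warren}, $N$ quadratic polynomials in $k\leq N$ variables have at most $(cN/k)^k$ sign patterns, for an absolute constant $c$. So we can take $\kappa^2$ of order $d\log n+\log(J/\delta)$.

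Suppose $\cF$ contains the regression function $f^\circ$ of $P_{T+s}$, so that $\ex(f)=\|f-f^\circ\|^2_{L_2(P_{T+s})}$. Suppose also that for some $p>2+1/\alpha$ and all $f$ and $t$,
\[
\|f(X)-Y\|_{L_{2p}(P_t)}\leq c_0,\qquad
\|f-f^\circ\|_{L_{2p}(P_t)}\leq c_0\|f-f^\circ\|_{L_2(P_{T+s})}.
\]
The first condition gives Assumption~4$'$. Since $\xi_{f,f^\circ}=(f-f^\circ)(f+f^\circ-2Y)$, the Cauchy--Schwarz and Markov inequalities give \eqref{eq:curv} with $G_0(u)=(2c_0^2/u)^p\wedge1$. Under the conditions of Corollary~\ref{cor:rates} with $x=\kappa^2$, the bound \eqref{eq:fast} becomes
\[
\ex(\hat f)\lesssim c_0^4\Bigl(\frac{L^{1/\alpha}\,(d\log n+\log(J/\delta))}{B}\Bigr)^{\frac{2\alpha}{2\alpha+1}}.
\]
For Lipschitz drift this is $L^{2/3}$ up to logarithms, and the features and response may be unbounded. A fast-rate bound that is linear in total variation, of the form $\min_N\{LN+1/N\}$, gives $L^{1/2}$. The improvement uses the comparison of norms above, which boundedness alone does not imply.

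\section{Future Work}\label{sec:future}

\paragraph{Constants and fitting terms.}
Theorem~\ref{thm:lower} matches the validation error up to a factor of 22, and we have not determined the exact constant. We also do not claim that the fitting terms in \eqref{eq:main}, or the squared rate \eqref{eq:fast}, are optimal.

\paragraph{The cost of adaptation.}
Theorem~\ref{thm:adaptive} pays $\log n$ inside $\kappa^2$, and a further power of a logarithm at $p=2+1/\alpha$. How much of this an unknown tail forces is open.

\paragraph{Computation and evaluation.}
For finitely many fitted models, both rules run in polynomial time. For infinite classes the min-max problem need not be convex. We have not tested either rule on data.

\clearpage
\appendix

\section{Notation Summary}

\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{@{}cl@{}}
\toprule
\textbf{Symbol} & \textbf{Description}\\
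\midrule
$\Delta_i$ & Drift from observation $i$ to deployment\\
$q,\ r_k$ & Mean drift of the last $h$ periods and of training set $k$\\
$\xi_{f,g}$ & Loss difference $\ell(f)-\ell(g)$\\
$G,\ A,\ \omega$ & Tail envelope, a variable with that tail, and the cost of drift\\
$R(f),\ \ex(f)$ & Deployment risk of a predictor and its excess over $\cF$\\
$\cR(\lambda),\ \bar R(\lambda)$ & Deployment risk of the population minimizer and of the fits\\
$U,\ v_i(u),\ \psi_i$ & Cap, weight at level $u$, and integrated weight\\
$\cE,\ \cE^\star,\ \mathcal D$ & Validation error, its infimum, and the dual value\\
$x,\ \beta,\ \gamma$ & $\log(J^2/\delta)$, $L^{1/\alpha}x/B$, and $\alpha/(2\alpha+1)$\\
\bottomrule
\end{tabular}
\end{center}

\section{Proof of Lemma~\ref{lem:one}}\label{app:one}

\begin{proof}
Number the observations as required in Section~\ref{sec:cv}. Then $\CV(\lambda,\lambda')=\sum_iW_i$, where
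\[
W_i=\sum_kw_k\int_0^Uv_{k,i}(u)\bigl(\one\{\xi_k(Z_i)>u\}-\one\{\xi_k(Z_i)<-u\}\bigr)\,du.
\]
Every function $\xi_k$ that contributes to $W_i$ is determined by $Z_1,\ldots,Z_{i-1}$. Given those observations, the mean of $W_i$ is
\[
\mu_i=\sum_kw_k\int_0^Uv_{k,i}(u)\bigl(P_{t_i}(\xi_k>u)-P_{t_i}(\xi_k<-u)\bigr)\,du.
\]

\emph{Drift and cap.} Replacing $P_{t_i}$ by $P_{T+s}$ changes $\mu_i$ by at most $2\Delta_i\psi_i(U)$. After this replacement, $\sum_iv_{k,i}(u)=1$ turns the sum over $i$ into
\[
\sum_kw_k\int_0^U\bigl(P_{T+s}(\xi_k>u)-P_{T+s}(\xi_k<-u)\bigr)\,du.
\]
By \eqref{eq:layer} and Assumption~4$'$, this is at least $\bar R(\lambda)-\bar R(\lambda')-\int_U^\infty G$.

\emph{Noise.} We have $|W_i|\leq\psi_i(U)$. For any folds $k,l$ and levels $u,u'$,
\[
P_{t_i}\bigl(|\xi_k|>u,\ |\xi_l|>u'\bigr)\leq G(u\vee u').
\]
Expanding the square, the conditional second moment of $W_i$ is at most
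\begin{equation}\label{eq:var}
\int_0^U\!\!\int_0^Uv_i(u)\,v_i(u')\,G(u\vee u')\,du\,du'=\E[\psi_i(A)^2].
\end{equation}
We use Bernstein's inequality for martingales (\citealp{freedman}; in the form of \citealp[Section~2.4]{blm}). If the differences are at most $b$ and their conditional variances sum to at most $V$, then their sum exceeds $\sqrt{2Vx}+bx/3$ with probability at most $e^{-x}$. Apply it to $\mu_i-W_i$, with $b=2\max_i\psi_i(U)$ and $V=\sum_i\E[\psi_i(A)^2]$. This gives the first form of the noise.

Given the past, $\mu_i-W_i$ lies in an interval of length $2\psi_i(U)$. The Azuma--Hoeffding inequality then gives the second form.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper} (Arbitrary Weights)}\label{app:upper}

\begin{proof}
Apply Lemma~\ref{lem:one} to all ordered pairs. The score is antisymmetric, so with probability at least $1-\delta$,
\[
\bigl|\CV(\lambda,\lambda')-\bar R(\lambda)+\bar R(\lambda')\bigr|\leq\cE\qquad\text{for all }\lambda,\lambda'.
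\]
Let $\lambda^\circ$ minimize $\bar R$. By the definition of $\hat\lambda$,
\[
\bar R(\hat\lambda)-\bar R(\lambda^\circ)\leq\CV(\hat\lambda,\lambda^\circ)+\cE\leq\max_{\lambda'}\CV(\lambda^\circ,\lambda')+\cE\leq2\cE.
\]
This is \eqref{eq:fits}. Next, Lemma~\ref{lem:drift} gives, for each fold,
\[
\cR(\hat\lambda)\leq R(\hat f_{\hat\lambda,k})+2\omega(q),
\qquad
R(\hat f_{\lambda^\star,k})-\cR(\lambda^\star)\leq2\omega(r_k)+\varepsilon_k.
\]
The second inequality uses that $\ell(\hat f_{\lambda^\star,k})-\ell(f^\star_{\lambda^\star})$ has mean at most $\varepsilon_k$ under $Q^{(k)}$. Averaging both with the weights $w_k$ and adding $\bar R(\hat\lambda)-\bar R(\lambda^\star)\leq2\cE$ gives \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:bounded}]
Apply the theorem at level $\delta/2$, with the second form of the noise. The cap term is zero, $\omega(r)=Mr$, and $\psi_i(U)=Mv_i$. We compare with the three lines of \eqref{eq:old}.
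\begin{itemize}
\item By the triangle inequality, validation block $k$ has mean drift at most $(q+u_k)\wedge1$. So $2\omega(q)$ plus twice the drift term is at most six times the first line.
\item By Lemma~1 of \citet{baranovski} and a union bound, with probability at least $1-\delta/2$ every fold has
\[
\varepsilon_k\leq\bigl(C_{\lambda^\star}+M\sqrt{2\log(4K/\delta)}\bigr)\big/\sqrt{N_{\mathrm{train},k}}.
\]
Also $\varepsilon_k\leq M$ and $r_k\leq1$. So $\sum_kw_k(2Mr_k+\varepsilon_k)$ is at most three times the second line.
\item An observation lies in at most $m$ validation blocks, so Cauchy--Schwarz gives $\sum_iv_i^2\leq m\|w\|_2^2/N_{\mathrm{val},\min}$. Since $\log(2J^2/\delta)\leq2\log(3J/\delta)$, twice the noise is at most $4\sqrt2$ times the third line.\qedhere
\end{itemize}
\end{proof}

\section{Proof of Lemma~\ref{lem:dual}}\label{app:dual}

\begin{proof}
Work in the $L_2$ space of the law of $A$, and write $c_i=c(\Delta_i)\in[0,1]$. By continuity, $\E(\phi-c_i)_+=2\Delta_i$ whenever $c_i>0$. In all cases, therefore,
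\begin{equation}\label{eq:slack}
\E[\phi_i(\phi-\phi_i)]=2c_i\Delta_i.
\end{equation}

\emph{The function $I$.} Let $\mathcal K_i=\{g:\E|g|\leq2\Delta_i\}$, a closed convex set that contains $0$ and $\phi-\phi_i$. Every $g\in\mathcal K_i$ has $\E[\phi_ig]\leq2c_i\Delta_i$. Together with \eqref{eq:slack}, this says that $\phi-\phi_i$ is the projection of $\phi$ onto $\mathcal K_i$. So
\[
I(\phi)=\sum_i\operatorname{dist}(\phi,\mathcal K_i)^2.
\]
It follows that $I$ is convex and continuously differentiable, with gradient $2\sum_i\phi_i$. Each distance is convex and vanishes at $0$, so $I(z\phi)\leq z^2I(\phi)$ for $z\in[0,1]$.

The feasible set is closed, convex, and bounded, hence weakly compact. On $\Phi$, the map $\phi\mapsto\E[A\phi]$ is the uniform limit of the weakly continuous maps $\phi\mapsto\E[(A\wedge j)\phi]$. So the supremum is attained.

\emph{Lower bound.} Take any $(U,v)$ and any feasible $\phi$. Since $\sum_i\psi_i(A)=A\wedge U$,
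\[
\E[A\phi]\leq\E(A-U)_++\sum_i\E[\psi_i(A)(\phi-\phi_i)]+\sum_i\E[\psi_i(A)\phi_i].
\]
The first term is the cap term of \eqref{eq:E}, and the second is at most the drift term. By Cauchy--Schwarz and $I(\phi)\leq2x$, the third is at most the square root in the noise. Hence $\mathcal D\leq\cE^\star$.

\emph{Upper bound.} Let $\phi$ be a maximizer. The problem is convex and $I(0)<2x$, so it has a Lagrange multiplier \citep[Section~8.3]{luenberger}. That is, for some $\nu\geq0$ with $\nu(I(\phi)-2x)=0$, the point $\phi$ maximizes $\E[A\phi]-\frac\nu2I(\phi)$ over $\Phi$. If $\nu=0$, then $\mathcal D=\E[A]$, which is the value of \eqref{eq:E} at $U=0$.

Suppose $\nu>0$, so that $I(\phi)=2x$ and $\bar c=\max_ic_i>0$. Let $F(y)=\sum_i(y\wedge c_i)$. Differentiating along segments in $\Phi$ gives
\[
\E\bigl[(A-\nu F(\phi))(\phi'-\phi)\bigr]\leq0\qquad\text{for all }\phi'\in\Phi.
\]
Almost surely, then, $A\leq\nu F(\phi)$ where $\phi<1$, and $A\geq\nu F(\phi)$ where $\phi>0$. The latter also holds where $\phi=0$, since $F(0)=0$. With $U=\nu F(1)$ we obtain
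\begin{equation}\label{eq:kkt}
\nu F(\phi)=A\wedge U,\qquad\text{and}\qquad\phi=1\ \text{ on }\{A>U\}.
\end{equation}

The function $F$ is an increasing, piecewise linear bijection from $[0,\bar c]$ to $[0,U/\nu]$, and it is constant above $\bar c$. At level $u<U$, let $v(u)$ be uniform on $\{i:c_i>F^{-1}(u/\nu)\}$. These sets consist of the observations of smallest drift, and they shrink as $u$ grows. The slope of $F$ at $y$ is the number of indices with $c_i>y$, so integrating the weights gives
\[
\psi_i(y)=\nu\Bigl(F^{-1}\bigl((y\wedge U)/\nu\bigr)\wedge c_i\Bigr).
\]
By \eqref{eq:kkt}, $\psi_i(A)=\nu\phi_i$. Also $\psi_i(U)=\nu c_i\leq\nu$. Substituting in \eqref{eq:E},
\[
\cE(U,v)\leq\E(A-U)_++2\nu\sum_ic_i\Delta_i+2x\nu+\tfrac23x\nu.
\]
On the other hand, \eqref{eq:kkt} and \eqref{eq:slack} give
\[
\mathcal D=\E(A-U)_++\nu\sum_i\E[\phi_i\phi]=\E(A-U)_++2\nu\sum_ic_i\Delta_i+2x\nu.
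\]
In particular $2x\nu\leq\mathcal D$, so $\cE(U,v)\leq\mathcal D+\frac23x\nu\leq\frac43\mathcal D$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower} (Lower Bound)}\label{app:lower}

\begin{proof}
Let $\phi$ be one quarter of a maximizer in Lemma~\ref{lem:dual}. Then
\[
I:=I(\phi)\leq x/8,\qquad \tfrac12\E[A\phi]=\mathcal D/8\geq\tfrac3{32}\cE^\star\geq\tfrac1{11}\cE^\star.
\]

\emph{The problems.} An observation is a vector $(A,\zeta_1,\ldots,\zeta_J)$ with $\zeta_j\in\{0,1\}$. Class $j$ holds the constant predictor $j$, whose loss is $A\zeta_j$. For a latent state $\vartheta$, put
\[
\Delta(\vartheta)=Ld_\Theta(\vartheta,\theta(T+s))^\alpha\wedge1,\qquad\phi_\vartheta=\phi\wedge c(\Delta(\vartheta)).
\]
In problem $j$, under $P_\vartheta$, the variable $A$ has tail $G$ and the coins are independent given $A$. Coin $j$ has mean $(1-\phi_\vartheta)/2$, and the others are fair. Loss differences are at most $A$, so Assumption~4$'$ holds.

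Any two of the functions $\phi_\vartheta$ are ordered pointwise, and $\E[\phi-\phi_\vartheta]=2\Delta(\vartheta)\wedge\E[\phi]$. Therefore
\[
d_{\mathrm{TV}}(P_\vartheta,P_{\vartheta'})=\tfrac12\E|\phi_\vartheta-\phi_{\vartheta'}|\leq|\Delta(\vartheta)-\Delta(\vartheta')|\leq Ld_\Theta(\vartheta,\vartheta')^\alpha,
\]
which is Assumption~3. At deployment $\phi_\vartheta=\phi$ almost surely. So in problem $j$, every choice other than $j$ has excess risk $\frac12\E[A\phi]$. It remains to find a problem in which the rule errs with probability greater than $\delta$.

\emph{Case $I\leq\frac12\log J$.} Take as reference the law of the record in which all coins are fair. The likelihood ratio of problem $j$ has second moment $\prod_i(1+\E[\phi_i^2])\leq e^I$. Let $p_j$ be the reference probability that the rule selects $j$. By Cauchy--Schwarz, its average probability of success over the $J$ problems is at most
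\[
\frac1J\sum_j\sqrt{e^Ip_j}\leq\sqrt{e^I/J}\leq2^{-1/4}<\tfrac{15}{16}.
\]

\emph{Case $I>\frac12\log J$.} Then $2\log J<x/2$, so $x<2\log(1/\delta)$ and $I\leq\frac14\log(1/\delta)$. The Hellinger affinity between the laws of $Z_i$ in problems 1 and 2 is
\[
\E\Bigl[\tfrac12\Bigl(1+\sqrt{1-\phi_i^2}\Bigr)\Bigr]\geq1-\tfrac12\E[\phi_i^2]\geq2^{-\E[\phi_i^2]}.
\]
The affinity of the whole record is thus at least $2^{-I}$. By Le Cam's inequality, the two error probabilities sum to at least half its square. So one of them is at least $\frac14\,4^{-I}>\frac14\sqrt\delta\geq\delta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:adaptive} (Data-Driven Weights)}\label{app:adaptive}

\begin{proof}
The first claim follows from Lemma~\ref{lem:drift} and $\cR(\lambda^\star)\geq\inf_\cF R$. For the rest, write $p_N(S)=\frac1N\sum_{i\leq N}P_{t_i}(S)$.

\emph{Coverage.} Fix $N$, and let $C'_N$ be the counts from an independent copy of the record. For a fixed $S$, the variance of $C'_N(S)$ is at most its mean $Np_N(S)$. Hence
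\[
\E\bigl(\sqrt{C'_N(S)}-\sqrt{Np_N(S)}\bigr)^2\leq1,
\]
and the two square roots are within $\sqrt2$ with probability at least $1/2$. By the usual symmetrization, for $z>0$,
\[
P\Bigl(\sup_S\bigl|\sqrt{C_N}-\sqrt{Np_N}\bigr|>\sqrt2+z\Bigr)\leq2P\Bigl(\sup_S\bigl|\sqrt{C_N}-\sqrt{C'_N}\bigr|>z\Bigr).
\]
On the right-hand event, some $S$ has $|C_N-C'_N|>z\sqrt{C_N+C'_N}$. Swap each observation with its copy independently with probability $1/2$. This preserves the joint law and the sum $C_N+C'_N$. Given the pairs, $C_N-C'_N$ is a sum of at most $C_N+C'_N$ independent signs. Hoeffding's inequality and a union bound over at most $\Pi$ subsets bound the right side by $4\Pi e^{-z^2/2}$.

Take $z=\kappa-\sqrt2$ and sum over $N\leq n$. With probability at least $1-\delta$, we have $p_N(S)\in\mathcal I_N(S)$ for all $N$ and $S$. Work on this event.

\emph{One set.} Suppose $S\in\mathcal S$ has probability at most $\pi$ in every period and at deployment. The projection of $y$ onto $\mathcal I_N(S)$ lies between $y$ and $p_N(S)$. All iterates therefore stay in $[0,\pi]$, and the final error is at most $\pi$.

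Now fix $N$. Just after the projection onto $\mathcal I_N(S)$, the iterate satisfies $|\sqrt y-\sqrt{p_N(S)}|\leq2\kappa/\sqrt N$. Hence
\[
|y-P_{T+s}(S)|\leq\max_{i\leq N}\Delta_i+4\kappa\sqrt{\pi/N}+4\kappa^2/N.
\]
Each later step moves $y$ toward some $p_{N'}(S)$ with $N'<N$. That point is within $\max_{i\leq N}\Delta_i$ of $P_{T+s}(S)$, so the inequality persists. Thus
\[
|\hat P(S)-P_{T+s}(S)|\leq e(\pi).
\]

\emph{The bound \eqref{eq:adaptive}.} Let $a=2\int_0^\infty e(G(u))\,du$. By \eqref{eq:layer}, $|\hat\mu(f,g)-R(f)+R(g)|\leq a$ for all $f,g$. For any $f\in\cF$,
\[
\ex(\hat f)-a\leq\sup_g\hat\mu(\hat f,g)\leq\sup_g\hat\mu(f,g)\leq\ex(f)+a.
\]
Taking the infimum over $f$ gives $\ex(\hat f)\leq2a$.

\emph{The bound \eqref{eq:fast}.} Let $a_0=2\int_0^\infty e(G_0(u))\,du$. By \eqref{eq:curv} and a change of variable,
\[
|\hat\mu(f,f^\circ)-\ex(f)|\leq a_0\sqrt{\ex(f)}.
\]
If $\ex(f)=0$, this holds because \eqref{eq:curv} makes the level sets null and $e(0)=0$. Since $\hat\mu$ is antisymmetric,
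\[
\ex(\hat f)-a_0\sqrt{\ex(\hat f)}\leq\hat\mu(\hat f,f^\circ)\leq\sup_g\hat\mu(f^\circ,g)\leq\sup_{y\geq0}\,(a_0\sqrt y-y)=\frac{a_0^2}4.
\]
Solving gives $\ex(\hat f)\leq\frac14(1+\sqrt2)^2a_0^2\leq\frac32a_0^2$.
\end{proof}

\section{Proof of Corollary~\ref{cor:rates}}\label{app:rates}

\begin{proof}
By scaling, take $\sigma=1$. Number the observations from newest to oldest, so that $\Delta_i=L\lceil i/B\rceil^\alpha\wedge1$. Then
\begin{equation}\label{eq:Delta}
(\beta i/x)^\alpha\wedge1\;\leq\;\Delta_i\;\leq\;\bigl(\beta(i-1)/x\bigr)^\alpha+L.
\end{equation}
Put $\pi_0=\beta^{\alpha/(\alpha+1)}$, $U=\pi_0^{-1/p}$, and $H=\log(1/\beta)\geq1$. The hypotheses give $L\leq\pi_0$ and $n\geq x/\beta$. We have $G(U)=\pi_0=(\beta\pi_0)^\gamma$. The third rate in the statement is $U\pi_0$, and the three cases are $p\gamma>1$, $p\gamma=1$, and $p\gamma<1$. In the first two, $U\pi_0\leq\beta^\gamma$.

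\emph{Upper bounds.} For $\tau\in(0,1]$, let $v(u)$ be uniform on the newest
\[
N(u)=\bigl\lceil\tau x\,G(u)^{1-2\gamma}\beta^{-2\gamma}\bigr\rceil\leq n
\]
observations. We bound the terms of \eqref{eq:E} in turn.
\begin{itemize}
\item The cap term is $U\pi_0/(p-1)$.
\item By \eqref{eq:Delta} and $\alpha(1-2\gamma)=\gamma$, the drift term is at most $2\tau^\alpha\beta^\gamma\int_0^UG^\gamma+2U\pi_0$.
\item Since $\sum_iv_i(u)v_i(u')=1/N(u\wedge u')$, the identity \eqref{eq:var} gives
\[
x\sum_i\E[\psi_i(A)^2]\leq2x\int_0^U\frac{uG(u)}{N(u)}\,du\leq\frac{2\beta^{2\gamma}}{\tau}\int_0^UuG(u)^{2\gamma}\,du.
\]
\item Finally, $x\max_i\psi_i(U)\leq xU/N(U)\leq U\pi_0/\tau$.
\end{itemize}
If $p\gamma>1$, both integrals are bounded, and $\tau=1$ gives $\cE\lesssim\beta^\gamma$. If $p\gamma<1$, they are of order $U^{1-p\gamma}$ and $U^{2-2p\gamma}$, and $\tau=1$ gives $\cE\lesssim\beta^\gamma U^{1-p\gamma}=U\pi_0$. If $p\gamma=1$, both are of order $H$, and $\tau=H^{2\gamma-1}$ gives $\cE\lesssim\beta^\gamma H^{1-\gamma}$.

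\emph{Lower bounds.} By Lemma~\ref{lem:dual} it suffices to exhibit feasible $\phi$. Take $\phi=z\one\{A>y\}$ with $z\leq1\leq y$, and let $\pi=G(y)$. Then $\phi_i=0$ once $\Delta_i\geq z\pi$, so \eqref{eq:Delta} gives
\[
I(\phi)\leq\frac x\beta\,(z\pi)^{1/\alpha}z^2\pi,\qquad\E[A\phi]\geq z\pi y.
\]
Both $(z,y)=(\beta^\gamma,1)$ and $(z,y)=(1,U)$ give $I(\phi)\leq x$. So $\mathcal D\geq\beta^\gamma\vee U\pi_0$, which settles the first and third cases.

For $p=1/\gamma$, take $z=(\beta/H)^\gamma$ and $\phi=(zA^{p-1})\wedge1$. The density of $A$ is $pu^{-p-1}$ on $[1,\infty)$. So for $y\geq1$,
\[
\E[\phi\,\one\{A>y\}]\leq pz/y,\qquad \E\bigl[(\phi\wedge zy^{p-1})^2\bigr]\lesssim z^2y^{p-2}.
\]
If $2\Delta_i\geq pz$ or $i>x/\beta$, then $\phi_i=0$. Otherwise take $y=pz/(2\Delta_i)$. The first bound shows $c(\Delta_i)\leq zy^{p-1}$. Since $p-2=1/\alpha$, the second bound and \eqref{eq:Delta} give
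\[
\E[\phi_i^2]\lesssim z^p\Delta_i^{-1/\alpha}\leq\frac{x}{Hi}.
\]
Bounding the terms with $i\leq x$ by one and summing the rest up to $x/\beta$, we get $I(\phi)\lesssim x$. A constant multiple of $\phi$ is therefore feasible. Finally,
\[
\E[A\phi]\geq z\,\E\bigl[A^p\,\one\{zA^{p-1}\leq1\}\bigr]=\frac p{p-1}\,z\log(1/z)\gtrsim\beta^\gamma H^{1-\gamma}.
\]

\emph{Data-driven weights.} Let $x=\kappa^2$. For $u\leq U$, use the window $N(u)$ with $\tau=1$ in the definition of $e$. Since $L\leq\pi_0\leq(\beta G(u))^\gamma\leq G(u)$, this gives $e(G(u))\leq10(\beta G(u))^\gamma$. For $u>U$, use $e(G(u))\leq G(u)$. The integral is at most $10\beta^\gamma\int_0^UG^\gamma+U\pi_0/(p-1)$, which has the stated order in each case.
\end{proof}

\section{Proof of Theorem~\ref{thm:fold} (Fold Weights)}\label{app:fold}

\begin{proof}
Take $\sigma=1$. With one predictor per class, the score is $\sum_iv_i\xi_i$. Here $v$ is a fixed probability vector, and $\xi_i$ is the first loss minus the second at $Z_i$, clipped to $[-U,U]$. Configuration~1 is selected when the score is negative. Put
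\[
\pi=\Bigl(\frac{L^{1/\alpha}}B\Bigr)^{\frac{\alpha}{2\alpha'+1}},\qquad y=\pi^{-1/p},\qquad\epsilon=y\pi=\Bigl(\frac{L^{1/\alpha}}B\Bigr)^{\frac{\alpha'}{2\alpha'+1}}.
\]
Call an observation recent if $\Delta_i<\pi$. There are at most $B(\pi/L)^{1/\alpha}=\epsilon^{-2}$ recent observations.

\emph{Recent weight at most $1/4$.} At time $t$, let the first loss equal $y$ with probability $(\pi-L|T+1-t|^\alpha)_+$ and zero otherwise. Let the second loss equal $\epsilon/2$. Assumption~3 holds, and Assumption~4$'$ holds because $\epsilon\leq1\leq y$ and $\pi=G(y)$. Configuration~1 has excess risk $\epsilon/2$.

The weighted frequency $\hat\pi$ of the large loss has mean at most $\pi/4$. By Markov's inequality, $\hat\pi<\pi/2$ with probability at least $1/2$. On that event the unclipped score $\hat\pi y-\epsilon/2$ is negative. The differences take the values $y-\epsilon/2$ and $-\epsilon/2$, and clipping shrinks the first in at least the same proportion as the second. So the clipped score is negative too.

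\emph{Recent weight above $1/4$.} By Cauchy--Schwarz, $\|v\|_2\geq\epsilon/4$. Take a stationary problem with losses $(1+\xi)/2$ and $(1-\xi)/2$, where $\xi\in\{-1,1\}$ has mean $g=\|v\|_2/16$. Configuration~1 has excess risk $g\geq\epsilon/64$, and clipping only rescales the score.

Generate $\xi_i$ from a fair sign $\eta_i$ and an independent Bernoulli variable $\chi_i$ of mean $g$, with $\xi_i=1$ if $\chi_i=1$ and $\xi_i=\eta_i$ otherwise. Then
\[
\sum_iv_i\xi_i\leq\sum_iv_i\eta_i+2\sum_iv_i\chi_i.
\]
The first sum is symmetric, with variance $\|v\|_2^2$ and fourth moment at most $3\|v\|_2^4$. By the Paley--Zygmund inequality, it is below $-\|v\|_2/2$ with probability at least $3/32$. By Markov's inequality, the second term is at most $\|v\|_2/2$ with probability at least $3/4$. The two events are independent, so the score is negative with probability at least $9/128>1/16$.
\end{proof}

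\end{document}
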